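\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\alg}[1]{\textup{\textsc{#1}}}

\title{Fast and Stable Selection of Steady States in the\\
Rate Constant Matrix Contraction Method: Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate constant matrix contraction (RCMC) method approximates stiff master
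equations with detailed balance. Its first step greedily selects $k$ of the $n$
states by Cholesky elimination on a graph Laplacian with $O(m)$ non-zero entries,
where $m\ge n$. Hemmi, Iwata, and Oki (2024) implemented this step without
catastrophic cancellation. Their running time is about $k^3$ when their heuristics
succeed and $\Theta(k^3n)$ when they fail.

This paper replaces the heuristics with worst-case guarantees. We show that $k$
eliminations cause only $O(k)$ constant-factor decreases among all diagonal
entries together. This gives a deterministic algorithm, free of catastrophic
cancellation, that runs in $O(m+n\log n+k^3+k\min\{m,kn\})$ time and returns the
greedy sequence in exact arithmetic.

If each selection need only be greedy up to a factor $\ee^{\eps}$, the cubic term
can be removed. One randomized algorithm takes $\Ot(km)$ time, with only
polylogarithmic dependence on $1/\eps$. Another takes $\Ot(m+n\eps^{-5/2})$ time.
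Both succeed with high probability in floating-point arithmetic with
$O(\log(n/\eps))$-bit significands, provided no overflow or underflow occurs.
None of the bounds depends on the range of the rate constants. The second step of
the RCMC method is not treated.
\end{abstract}

\section{Introduction}

\subsection{Background}
First-order kinetics on a set $V$ of $n$ states is governed by the master equation
$\dot x(t)=Kx(t)$. Under detailed balance, the rate constant matrix has the form
$K=-L\Pi^{-1}$, where $L$ is a graph Laplacian and $\Pi$ is the diagonal matrix of
a positive stationary vector $\pi$. Matrices from reaction path networks are
sparse, and their non-zero entries can span more than 200 orders of
magnitude~\cite{HIO}.

The \emph{rate constant matrix contraction} (RCMC) method was introduced by Sumiya
et al.~\cite{Sumiya} and put in matrix form by Iwata, Oki, and Sakaue~\cite{IOS}.
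Step~1 repeatedly eliminates the state with the largest outflow rate, that is, the
largest diagonal entry of the current Schur complement of $-K$. It stops when all
rates are below $1/t_{\max}$, where $t_{\max}$ is the time horizon. The $k$
eliminated states are called \emph{steady}. Step~2 builds approximate solutions
from them.

The direct implementation of Step~1, \alg{Greedy}, takes $\Theta(kn^2)$ time. It
avoids cancellation by recovering each diagonal entry from the off-diagonal ones,
as in the algorithm of Grassmann, Taksar, and Heyman~\cite{GTH,OC}. The faster
\alg{FastGreedy}~\cite{Chen} and \alg{LazyFastGreedy}~\cite{Hemmi22} update the
diagonal by subtraction and fail on chemical data~\cite{HIO}. Hemmi, Iwata, and
Oki~\cite{HIO} repaired this defect with \alg{RelaxedStableLazyFastGreedy}
(\alg{RSLFG}). By their Theorem~5.3, the leading term of its running time is
$\Theta(k^3)$ at best and $\Theta(k^3n)$ at worst, depending on two heuristics. We
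know of no later improvement for this problem.

\subsection{Aim of This Paper}
We seek implementations of Step~1 whose speed and accuracy are proved for every
input. In the chemical instances of~\cite{HIO}, $K$ has a few non-zeros per column
on average and $k$ is a constant fraction of $n$. All the bounds above are then at
least cubic in $n$, so we also want to go below the best case of \alg{RSLFG}.

Finite precision cannot separate rates that nearly tie. We therefore call a
sequence \emph{$\eps$-greedy} if every selection, every reported rate, and the
stopping decision are correct up to a factor $\ee^\eps$
(Definition~\ref{def:greedy}). When the exact run has no tie within that factor,
its sequence is the only $\eps$-greedy one.

Two lines of work come close. Farfan, Ghadiri, and Yang~\cite{FGY} solve Laplacian
systems with entrywise accuracy, in a time that grows with the logarithm of the
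range of the weights. Li, Patterson, Yi, and Zhang~\cite{LPYZ} greedily add edges
to maximize the number of spanning trees in nearly linear time. They combine the
threshold greedy method~\cite{BV} with a recursion on approximate Schur
complements~\cite{DKPRS}, making one pass per threshold. In our problem the rates
may cross arbitrarily many thresholds, and none of them can be ignored.

\subsection{Our Contributions}
Let $m$ be $n$ plus the number of edges of the network, and let $\Delta$ be the
largest number of neighbors of a state. Put $\bar m=\min\{m,k\Delta\}\le kn$,
where $k$ is the length of the returned sequence. The notation $\Ot$ hides powers
of $\log(n/\eps)$. All floating-point statements assume that no overflow or
underflow occurs.

Our results rest on an amortized bound. One elimination may shrink a diagonal
entry by an arbitrary factor, but the \emph{relative} decreases of all entries sum
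to at most one. Consequently a diagonal entry rarely needs to be recomputed. We
derive three algorithms from this fact; see Table~\ref{tbl}.

\begin{enumerate}
\item \alg{CholeskyGreedy} is deterministic and takes
$O(m+n\log n+k^3+k\bar m)$ time (Theorem~\ref{thm:exact}). It is exact in exact
arithmetic. With unit roundoff $\mu$ below a small multiple of $n^{-4}$, its
output is $O(n^4\mu)$-greedy. As $k^3+k\bar m\le 2k^2n$, it removes a factor $k$
from the leading worst-case term of \alg{RSLFG}. When $\bar m=O(k^2)$, its worst
case matches the best case of \alg{RSLFG} up to the $n\log n$ term.

\item \alg{SolverGreedy} is randomized and returns an $\eps$-greedy sequence in
$\Ot(m+k\bar m)$ time (Theorem~\ref{thm:solver}). For $m=O(n)$, this is $\Ot(n^2)$
even when $\eps=n^{-100}$. For bounded degree, it is $\Ot(n+k^2)$.

\item \alg{LookAheadGreedy} is randomized and returns an $\eps$-greedy sequence in
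$\Ot(m+\min\{k\eps^{-3},\sqrt{nk}\,\eps^{-5/2}\})$ time
(Theorem~\ref{thm:linear}). It never subtracts floating-point numbers.
\end{enumerate}
The last two statements hold with high probability, with $O(\log(n/\eps))$-bit
significands. Only the first algorithm also returns the Cholesky factor used in
Step~2.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}\toprule
Method & Worst-case time & Output & Stable\\\midrule
\alg{Greedy}~\cite{IOS} & $\Theta(kn^2)$ & exact & \checkmark\\
\alg{(Lazy)FastGreedy}~\cite{Chen,Hemmi22} & $\Theta(k^2n)$ & exact & \\
\alg{RSLFG}~\cite{HIO} & $\Theta(k^3n)$ & exact & \checkmark\\\midrule
\alg{CholeskyGreedy} & $O(k^3+k\bar m)$ & exact & \checkmark\\
\alg{SolverGreedy} & $\Ot(k\bar m)$ & $\eps$-greedy, randomized & \checkmark\\
\alg{LookAheadGreedy} & $\Ot(\min\{k\eps^{-3},\sqrt{nk}\,\eps^{-5/2}\})$
 & $\eps$-greedy, randomized & \checkmark\\\bottomrule
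\end{tabular}
\caption{Leading terms for Step~1, omitting an additive $\Ot(m)$. ``Exact'' refers
to exact arithmetic. In the upper rows a check mark means that catastrophic
cancellation is avoided. In the lower rows it means a proved bound on the
rounding error of the whole run.}\label{tbl}
\end{table}

Several ingredients are borrowed. Recomputing a quantity once subtraction has
consumed too much of it is a standard safeguard in pivoted QR
factorization~\cite{DB}. Reducing the condition number by discarding irrelevant
scales is common in Laplacian algorithms; see, e.g., \cite{CKP}. Lazy evaluation
is due to Minoux~\cite{Minoux}, and our recursion follows~\cite{DKPRS,LPYZ}. The
sparse elimination routine of Section~\ref{sec:elim} is assembled from
\cite{KP,KS,LPS,DGGP,SZ}. Our contributions are the counting bounds of
Section~\ref{sec:decay}, the worst-case algorithms built on them, and their
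rounding error analyses.

\subsection{Organization}
Section~\ref{sec:prelim} restates Step~1 in terms of networks, and
Section~\ref{sec:decay} proves the counting bounds. Section~\ref{sec:guard}
develops \alg{CholeskyGreedy} and \alg{SolverGreedy}. Section~\ref{sec:look}
develops \alg{LookAheadGreedy}. Section~\ref{sec:concl} lists what remains open.

\section{RCMC Method and Elimination in Networks}\label{sec:prelim}
We describe elimination variationally in Section~\ref{sec:networks}. The problem
and the arithmetic model are fixed in Section~\ref{sec:problem}.

\paragraph{Notations.}
We write $S+v$ for $S\cup\{v\}$. For non-negative reals, $a\approx_\delta b$ means
$\ee^{-\delta}b\le a\le\ee^{\delta}b$. We assume $n\ge2$ and $0<\eps\le1/2$, and
set $\ell=\lceil\log_2(n/\eps)\rceil$. An event holds \emph{with high probability}
if it fails with probability at most $(\eps/n)^a$, for any constant $a$ fixed in
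advance. Hidden constants may depend on $a$.

\subsection{Networks, Elimination, and Compression}\label{sec:networks}
A \emph{network} $H$ is a loopless undirected multigraph with positive edge weights
$w_e$. Let $w_{uv}$ be the total weight between $u$ and $v$, and let
$d_v=\sum_uw_{uv}$ be the \emph{degree} of $v$. The \emph{energy} of a vector $x$
is the Laplacian quadratic form $\En_H(x)=\sum_{e=uv}w_e(x_u-x_v)^2$. We write
$H'\approx_\delta H$ if $\En_{H'}(x)\approx_\delta\En_H(x)$ for all $x$. This holds
in particular if corresponding weights agree within a factor $\ee^\delta$.

To \emph{eliminate} a vertex $s$, delete it and add $w_{us}w_{vs}/d_s$ to $w_{uv}$
for each pair of its neighbors. Eliminating all vertices of a set $S$ gives a
network $H^S$ whose Laplacian is the Schur complement. Its energy at $y$ is the
minimum of $\En_H$ over all extensions of $y$ to $S$. Hence the degree of
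$v\notin S$ in $H^S$ is
\begin{equation}\label{eq:var}
d_H(v\mid S)=\min\{\En_H(x)\mid x_v=1,\ x_u=0\text{ for all }u\notin S+v\},
\end{equation}
which is non-increasing in $S$.

Following~\cite{HIO}, the \emph{compression} $H|_B$ merges all vertices outside $B$
into one special vertex $\star\notin B$. Loops are deleted and parallel edges are
kept. For $F\subseteq B$ and $B'\subseteq B\setminus F$, we have
\begin{equation}\label{eq:commute}
\bigl((H|_B)^F\bigr)\big|_{B'}\approx_0(H^F)|_{B'}.
\end{equation}
Indeed, normalize the value at $\star$ to zero. Both energies are then the minimum
of $\En_H$ with given values on $B'$, free values on $F$, and zero elsewhere. These
descriptions also show that
\begin{equation}\label{eq:mono}
H'\approx_\delta H\ \Longrightarrow\ (H')^S\approx_\delta H^S,\quad
H'|_B\approx_\delta H|_B,\quad d_{H'}(v\mid S)\approx_\delta d_H(v\mid S).
\end{equation}

Let $R_H(u,v)$ denote effective resistance. It satisfies the triangle inequality
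and is unchanged by eliminating other vertices. The \emph{leverage} of an edge
$e=uv$ with respect to $H$ is $w_eR_H(u,v)$. It is at most one if $e$ belongs to
$H$.

\subsection{Greedy Sequences and the Arithmetic Model}\label{sec:problem}
The input consists of the simple network $G$ with weights $w_{uv}=K_{uv}\pi_v$, the
vector $\pi$, and $\tau=1/t_{\max}>0$. Write $d(v\mid S)=d_G(v\mid S)$. The outflow
rate of $v$ after eliminating $S$ is $r(v\mid S)=d(v\mid S)/\pi_v$. For a sequence
$s_1,\dots,s_k$ of distinct vertices, put $S_j=\{s_1,\dots,s_j\}$.

\begin{definition}\label{def:greedy}
A sequence $s_1,\dots,s_k$ with reported rates $\hat r_1,\dots,\hat r_k$ is
\emph{$\eps$-greedy} if, for $1\le j\le k$,
\[
r(s_j\mid S_{j-1})\ge\ee^{-\eps}\max\Bigl\{\tau,\max_{v\notin S_{j-1}}
r(v\mid S_{j-1})\Bigr\},\qquad \hat r_j\approx_\eps r(s_j\mid S_{j-1}),
\]
and $r(v\mid S_k)<\ee^\eps\tau$ for all $v\notin S_k$.
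\end{definition}

Setting $\eps=0$ gives Step~1 itself, whose reference times are $1/\hat r_j$. The
error bounds in \cite[Section~4]{IOS} allow any set of steady states, so they also
apply to the sets $S_j$ of an $\eps$-greedy sequence.

The input is given in floating point. Each operation $+,-,\times,/,\sqrt{\cdot}$
takes unit time and returns the exact result times $\ee^\xi$, where $|\xi|\le\mu$.
Comparisons and scalings by powers of two are exact. Operations on $O(\ell)$-bit
integers, including conversions, take unit time. Overflow and underflow are
excluded. We say that $\mu$ is \emph{sufficiently small} if $\mu\le(\eps/n)^c$ for
a suitable constant $c$ independent of the input. This corresponds to
$O(\ell)$-bit significands.

\section{Bounding the Decay of Diagonal Entries}\label{sec:decay}
Fix any sequence $s_1,\dots,s_k$ with $d(s_j\mid S_{j-1})>0$ for all $j$. For
$v\notin S_j$, define $\theta_{jv}\in[0,1]$ by
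\[
d(v\mid S_j)=(1-\theta_{jv})\,d(v\mid S_{j-1}),
\]
with $\theta_{jv}=0$ when $d(v\mid S_{j-1})=0$. We bound these relative decreases
in two ways.

\begin{lemma}\label{lem:sum}
For every $j$, we have $\sum_v\theta_{jv}\le1$.
\end{lemma}
\begin{proof}
Take weights and degrees in $G^{S_{j-1}}$, and let $s=s_j$. Eliminating $s$ lowers
the degree of $v$ by $w_{vs}^2/d_s$. For a neighbor $v$ of $s$, we have
$w_{vs}\le d_v$, and so
\begin{equation}\label{eq:theta}
\theta_{jv}=\frac{w_{vs}^2}{d_vd_s}\le\frac{w_{vs}}{d_s}.
\end{equation}
The right-hand sides sum to one.
\end{proof}

The second bound says that the decreases cannot all come in tiny portions.

\begin{lemma}\label{lem:sqrt}
We have $\sum_{j=1}^k\sum_v\sqrt{\theta_{jv}}=O(\sqrt{nk\log n})$.
\end{lemma}
\begin{proof}
Let $\Phi_j=\sum w_{uv}/\max\{d_u,d_v\}$, summed over the adjacent unordered pairs
of $G^{S_j}$. Each term is at most $(w_{uv}/d_u+w_{uv}/d_v)/2$, so
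$0\le\Phi_j\le n/2$.

Again take weights and degrees in $G^{S_{j-1}}$, and let $s=s_j$. The pairs
containing $s$ contribute at most one to $\Phi_{j-1}$. Since no degree increases,
\begin{equation}\label{eq:phi}
\Phi_j-\Phi_{j-1}+1\ge\sum_{\{u,v\}}\frac{w_{us}w_{vs}}{d_s\max\{d_u,d_v\}},
\end{equation}
where the sum is over pairs of distinct neighbors of $s$.

For $i\in\mathbb Z$, let class $i$ consist of the neighbors $v$ with
$2^i\le d_v/d_s<2^{i+1}$. Let $\sigma_{ji}$ be the sum of $\sqrt{\theta_{jv}}$ over
this class. If $u$ and $v$ share a class, then $\max\{d_u,d_v\}\le\sqrt{2d_ud_v}$,
so their term in~\eqref{eq:phi} is at least $\sqrt{\theta_{ju}\theta_{jv}/2}$.
Expanding the squares and using Lemma~\ref{lem:sum}, we get
\[
\sum_i\sigma_{ji}^2\le1+3(\Phi_j-\Phi_{j-1}+1),\qquad\text{and hence}\qquad
\sum_{j,i}\sigma_{ji}^2\le4k+\frac{3n}2\le6n.
\]

Since $w_{vs}\le\min\{d_v,d_s\}$, we have $\theta_{jv}\le\min\{d_v/d_s,d_s/d_v\}$.
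Thus each vertex in a class with $|i|>2\log_2n+1$ contributes at most $1/n$, and
such vertices contribute at most $k\le\sqrt{nk}$ over all $j$. There remain
$O(k\log n)$ pairs $(j,i)$. By the Cauchy--Schwarz inequality, their values
$\sigma_{ji}$ sum to $O(\sqrt{nk\log n})$.
\end{proof}

For $0<\lambda\le1$, a \emph{$\lambda$-drop} of $v$ is an interval $(a,b]$ of
indices with $v\notin S_b$, $d(v\mid S_a)>0$, and
$d(v\mid S_b)\le(1-\lambda)d(v\mid S_a)$.

\begin{proposition}\label{prop:drops}
Consider a family of $\lambda$-drops in which the intervals of each vertex are
disjoint. Its size is at most $k/\lambda$, and is also
$O(\sqrt{nk\log n/\lambda})$.
\end{proposition}
\begin{proof}
On a $\lambda$-drop of $v$, we have
$1-\lambda\ge\prod_j(1-\theta_{jv})\ge1-\sum_j\theta_{jv}$. Thus
$\sum_j\theta_{jv}\ge\lambda$ and $\sum_j\sqrt{\theta_{jv}}\ge\sqrt\lambda$ on that
interval. Sum over the family and apply Lemmas~\ref{lem:sum} and~\ref{lem:sqrt}.
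\end{proof}

\section{Stabilizing the Diagonal Update}\label{sec:guard}
Section~\ref{sec:template} reduces Step~1 to at most $4k$ evaluations of a column
of the Schur complement. Sections~\ref{sec:chol} and~\ref{sec:solver} give two ways
to evaluate a column.

\subsection{GuardedGreedy}\label{sec:template}
For $v\notin S$ and $u\notin S+v$, let $z_u=d(u\mid S)-d(u\mid S+v)$. A subroutine
$\alg{Column}(S,v)$ is \emph{$\eta$-accurate} if it returns $\hat d$ and numbers
$\hat z_u\ge0$ such that
\begin{equation}\label{eq:oracle}
\hat d\approx_\eta d(v\mid S),\qquad|\hat z_u-z_u|\le\eta\,d(u\mid S).
\end{equation}
We also require $\hat z_u=0$ unless $u$ is adjacent to $S+v$ in $G$. Only the
non-zero values are listed.

Algorithm~\ref{alg:guard} represents the current degree of $v$ as $a_v-y_v$. Here
$a_v$ is the last value computed from scratch, and $y_v$ accumulates the decreases
since then. The value is refreshed as soon as $y_v$ exceeds $a_v/2$.

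\begin{algorithm}[t]
\caption{\alg{GuardedGreedy}}\label{alg:guard}
\begin{algorithmic}[1]
\State $S\gets\emptyset$; $a_v\gets\sum_uw_{uv}$ and $y_v\gets0$ for $v\in V$
\Loop
  \State let $s\notin S$ maximize $(a_s-y_s)/\pi_s$, and let $\hat r$ be the maximum
  \If{$\hat r<\tau$} \textbf{halt}\EndIf
  \State obtain $\hat z$ from $\alg{Column}(S,s)$; output $(s,\hat r)$; $S\gets S+s$
  \For{$v\notin S$ with $\hat z_v>0$}
    \State $y_v\gets y_v+\hat z_v$
    \If{$y_v>a_v/2$}
      \State $a_v\gets$ the value $\hat d$ of $\alg{Column}(S,v)$; $y_v\gets0$
      \Comment{refresh}
    \EndIf
  \EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guard}
Suppose that $n\mu\le\eta\le1/(100n)$ and that \alg{Column} is $\eta$-accurate.
Then Algorithm~\ref{alg:guard} returns an $18n\eta$-greedy sequence. It calls
\alg{Column} at most $4k$ times and spends $O(m+n\log n+k\bar m)$ further time.
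\end{lemma}
\begin{proof}
Fix $v\notin S$. Let $d$ be its true current degree, and let $d^\circ$ be its true
degree when $a_v$ was last set. Then $a_v\approx_\eta d^\circ$, also for the initial
value. The true decreases since then sum to $d^\circ-d$. There are at most $n$ of
them, and each is estimated within $\eta d^\circ$. Rounding their sum adds an error
of at most $2\eta d^\circ$. Hence
\[
|a_v-d^\circ|\le n\eta\,d^\circ,\qquad|y_v-(d^\circ-d)|\le2n\eta\,d^\circ.
\]

At each selection we have $y_v\le a_v/2$, so $a_v-y_v\ge0.49\,d^\circ$. It follows
that $|a_v-y_v-d|\le7n\eta\,(a_v-y_v)$. Including the last two roundings, each
computed rate is $\approx_{9n\eta}r(v\mid S)$. This proves the accuracy claim. It
also shows that every selected vertex has positive degree.

A refresh requires $y_v>a_v/2$. Then $d^\circ>0$ and
$d^\circ-d\ge(0.49-0.02)d^\circ\ge d^\circ/3$, so the refresh ends a $(1/3)$-drop of
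$v$. The drops of one vertex are disjoint. By Proposition~\ref{prop:drops}, there
are at most $3k$ refreshes, and there are $k$ other calls.

Only the at most $\bar m$ neighbors of $S$ have changed their values. We find $s$
by scanning them and taking the best remaining vertex from a list sorted at the
start.
\end{proof}

\subsection{Exact Implementation via Cholesky Decomposition}\label{sec:chol}
For $S=S_j$, let $w_{Su}=(w_{s_1u},\dots,w_{s_ju})^\top$. We store a lower
triangular $j\times j$ matrix $C$ with positive diagonal and non-positive
off-diagonal entries. In exact arithmetic, $CC^\top=L_{SS}$. The call
$\alg{Column}(S,v)$ computes
\begin{equation}\label{eq:col}
g=C^{-1}w_{Sv},\quad h=C^{-\top}g,\quad
\hat\omega_u=w_{uv}+\langle w_{Su},h\rangle,\quad
\hat d=\sum_{u\notin S+v}\hat\omega_u,\quad
\hat z_u=\hat\omega_u^2/\hat d,
\end{equation}
with $\hat z=0$ if $\hat d=0$. If $v$ is being selected, we append the row
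$(-g^\top,\sqrt{\hat d})$ to $C$. By the signs of $C$, both triangular solves use
only sums, products, and quotients of non-negative numbers. We call the resulting
algorithm \alg{CholeskyGreedy}.

\begin{lemma}\label{lem:chol}
The subroutine~\eqref{eq:col} takes $O(k^2+\bar m)$ time. If $n^3\mu$ is below a
small absolute constant, it is $O(n^3\mu)$-accurate.
\end{lemma}
\begin{proof}
The time bound holds because at most $2\bar m$ edges meet $S+v$.

Let $C_j$ be the matrix actually stored after $j$ selections. For $u\notin S_j$,
define $g_u^j=C_j^{-1}w_{S_ju}\ge0$ in exact arithmetic. Let $G_j$ be the network on
$V\setminus S_j$ with weights
\[
w^j_{uu'}=w_{uu'}+\langle g_u^j,g_{u'}^j\rangle,
\]
and let $d_u^j$ denote its degrees. Note that $G_0=G$.

Each row of a triangular solve adds $O(n\mu)$ to the relative error, since nothing
is subtracted. Hence, for some $\gamma=O(n^2\mu)$ with $\gamma\ge2\mu$, the computed
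quantities of a call with $S=S_j$ satisfy
\[
g\approx_\gamma g_v^j\ \text{(componentwise)},\qquad
\hat\omega_u\approx_\gamma w_{uv}^j,\qquad\hat d\approx_\gamma d_v^j.
\]

Suppose that $v=s_{j+1}$. The vector $g_u^{j+1}$ is $g_u^j$ extended by the
coordinate
\[
\frac{w_{uv}+\langle g,g_u^j\rangle}{(C_{j+1})_{j+1,j+1}}
\approx_{2\gamma}\frac{w_{uv}^j}{\sqrt{d_v^j}}.
\]
Thus the weights of $G_{j+1}$ agree within $\ee^{4\gamma}$ with those of
$(G_j)^{\{v\}}$. By~\eqref{eq:mono} and induction, $G_j\approx_{4j\gamma}G^{S_j}$.

For an arbitrary call, this gives $\hat d\approx_{(4j+1)\gamma}d(v\mid S)$.
Moreover,
\[
\hat z_u\approx_{4\gamma}d_{G_j}(u\mid\emptyset)-d_{G_j}(u\mid\{v\}).
\]
The two terms on the right agree within $\ee^{4j\gamma}$ with $d(u\mid S)$ and
$d(u\mid S+v)$, respectively. Therefore $|\hat z_u-z_u|=O(n\gamma)\,d(u\mid S)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that $n^4\mu$ is below a small absolute constant. Then
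\alg{CholeskyGreedy} runs in $O(m+n\log n+k^3+k\bar m)$ time and returns an
$O(n^4\mu)$-greedy sequence. In exact arithmetic, it returns the sequence of
\alg{Greedy}, under the same tie-breaking rule, and the Cholesky factor of $L_{SS}$
for $S=S_k$. Its only subtractions are of the form $a-y$ with $0\le y\le a/2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:guard} with $\eta=O(n^3\mu)$ from Lemma~\ref{lem:chol}. For
$\mu=0$, all computed rates are exact.
\end{proof}

\subsection{Faster Implementation by Laplacian Solvers}\label{sec:solver}
The term $k^3$ comes from the triangular solves. We replace them with the following
result, in the form stated in \cite[Corollary~1.7]{FGY}.

\begin{proposition}[Spielman and Teng~\cite{ST}]\label{prop:st}
Let $A$ be a nonsingular principal submatrix of a Laplacian, with $N$ non-zero
entries. Suppose that the entries of $A$ and of a vector $b$ are integers in
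$[-U,U]$. For $\zeta,\delta\in(0,1)$, one can compute $x$ with
$\|x-A^{-1}b\|_2\le\zeta\|b\|_2$, with probability at least $1-\delta$, in
$N\log^{O(1)}(NU/(\zeta\delta))$ bit operations.
\end{proposition}

A direct application would pay for the range of the weights. Condition
\eqref{eq:oracle}, however, is insensitive to scales far from $d(v\mid S)$. This
lets us clip the weights to a polynomial range in each call.

\begin{lemma}\label{lem:solver}
Let $\eta=\Theta(\eps/n)$ be a power of two with $\eta\le1/2$, and let $\mu$ be
sufficiently small. Suppose that $L_{SS}$ is nonsingular and $|S|\le k$, where
$k\ge1$. Then $\alg{Column}(S,v)$ can be implemented in $\Ot(\bar m)$ time so that
it is $\eta$-accurate with high probability.
\end{lemma}
\begin{proof}
Put $T=V\setminus S$ and $d=d(v\mid S)$. If no path joins $v$ to $T\setminus\{v\}$,
we return zeros. Otherwise, let $\beta$ be the largest power of two such that some
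such path uses only weights of at least $\beta$. A bottleneck path search on the
edges meeting $S+v$ finds $\beta$. We have
\begin{equation}\label{eq:beta}
\beta/n\le d\le2m\beta.
\end{equation}
For the lower bound, keep only the edges of the path in~\eqref{eq:var}. For the
upper bound, take $x$ to be the indicator of the set reachable from $v$ by edges of
weight at least $2\beta$. This set lies in $S+v$.

\emph{The subroutine.}
Let $\zeta=c_0\eta^2$ for a small constant $c_0>0$. Let
$M=\Theta(m^2/(\eta^2\zeta))$ be a power of two, with a large enough constant.
Define a network $G'$ on the edges of $G$ by
\[
w'_e=\frac\beta M\Bigl\lceil\frac M\beta\min\{w_e,M\beta\}\Bigr\rceil.
\]
In units of $\beta/M$, these weights are integers between $1$ and $M^2$. Let $L'$ be
the Laplacian of $G'$. Then $L'_{SS}$ is nonsingular, as this property depends only
on the edge set.

By Proposition~\ref{prop:st}, we compute $h=(L'_{SS})^{-1}w'_{Sv}\ge0$ within
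$M^{-2}$ in each coordinate, and replace negative coordinates by zero. We then
evaluate $\hat\omega_u=w'_{uv}+\langle w'_{Su},h\rangle$ and
$\hat d=\sum_{u\notin S+v}\hat\omega_u$. Finally, we set
\[
\hat z_u=\hat\omega_u^2/\hat d\quad\text{if }\hat\omega_u\ge\eta\hat d/2,
\qquad\hat z_u=0\quad\text{otherwise}.
\]
Only the edges meeting $S+v$ are used, so the time is $\Ot(\bar m)$.

\emph{Effect of clipping.}
For $X\subseteq T$, let $\Gamma(X)$ be the energy of the indicator of $X$ in $G^S$.
This is the effective conductance between $X$ and $T\setminus X$ in $G$. Define
$\Gamma'(X)$ likewise for $G'$. We claim that
\begin{equation}\label{eq:clip}
-\frac{m\,\Gamma(X)^2}{M\beta}\le\Gamma'(X)-\Gamma(X)\le\frac{m\beta}M.
\end{equation}
A minimizing potential for $G$ can be taken with values in $[0,1]$, and
$w'_e\le w_e+\beta/M$. This gives the upper bound. For the lower bound, assume
$\Gamma(X)>0$. The unit electrical flow from $X$ to $T\setminus X$ in $G$ is acyclic
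and carries at most one unit on each edge. Since $1/w'_e\le1/w_e+1/(M\beta)$,
Thomson's principle gives $1/\Gamma'(X)\le1/\Gamma(X)+m/(M\beta)$. The lower bound
follows.

Let $\omega_u$ and $\omega'_u$ be the weights between $u$ and $v$ in $G^S$ and
$(G')^S$, respectively. Then
\[
2\omega_u=\Gamma(\{u\})+\Gamma(\{v\})-\Gamma(\{u,v\}),
\]
and likewise for $\omega'_u$. Call $u$ \emph{moderate} if $d(u\mid S)\le2d/\eta$.
For such $u$, the three values of $\Gamma$ are at most $3d/\eta$. By~\eqref{eq:beta}
and~\eqref{eq:clip}, each differs from the corresponding value of $\Gamma'$ by at
most $19m^2d/(\eta^2M)$. The same bound holds for $X=\{v\}$ in any case.

The solver and the rounding contribute
$\sum_u|\hat\omega_u-\omega'_u|=O(m\beta/M+n\mu\,\Gamma'(\{v\}))$. By the choice of
$M$ and $\mu$, we conclude that
\[
|\hat d-d|\le\zeta d,\qquad\text{and}\qquad
|\hat\omega_u-\omega_u|\le\zeta d\ \text{ for every moderate }u.
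\]

\emph{Accuracy.}
The first inequality gives $\hat d\approx_\eta d$. Recall that $z_u=\omega_u^2/d$,
and that both $\omega_u$ and $z_u$ are at most $d(u\mid S)$. There are three cases.
\begin{itemize}
\item If $u$ is not moderate, then $z_u$ and $\hat z_u$ both lie in $[0,2d]$, and
$2d<\eta\,d(u\mid S)$.
\item If $u$ is moderate and $\hat\omega_u<\eta\hat d/2$, then $\omega_u\le\eta d$.
Hence $\hat z_u=0$ and $z_u\le\eta\omega_u\le\eta\,d(u\mid S)$.
\item Otherwise $u$ is moderate and $\hat\omega_u\ge\eta d/3$. Then $\hat z_u$
approximates $z_u$ with relative error $O(\zeta/\eta+\mu)$. This is at most $\eta$
for small $c_0$.
\end{itemize}
Thus~\eqref{eq:oracle} holds.
\end{proof}

Let \alg{SolverGreedy} be Algorithm~\ref{alg:guard} with this subroutine, where
$\eta$ is the largest power of two not exceeding $\eps/(100n)$.

\begin{theorem}\label{thm:solver}
Let $\mu$ be sufficiently small. With high probability, \alg{SolverGreedy} returns
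an $\eps$-greedy sequence in $\Ot(m+k\bar m)$ time.
\end{theorem}
\begin{proof}
As long as the calls are accurate, the proof of Lemma~\ref{lem:guard} shows that
fewer than $4n$ of them have been made and that all pivots are positive. In
particular, $L_{SS}$ is nonsingular. Each call uses fresh randomness, so a union
bound makes all calls accurate with high probability. Now apply
Lemmas~\ref{lem:guard} and~\ref{lem:solver}.
\end{proof}

\section{Accelerating the Lazy Greedy by Looking Ahead}\label{sec:look}
For moderate $\eps$, we can avoid reading the whole network at each selection.
Section~\ref{sec:elim} provides a sparse approximation of $H^F$ that needs no
subtraction. Section~\ref{sec:lazy} uses it in a recursive form of the lazy greedy
method, which is analyzed in Section~\ref{sec:analysis}. Throughout, $\mu$ is
sufficiently small and $\eps$ is rounded down to a power of two.

\subsection{Subtraction-Free Sparse Elimination}\label{sec:elim}
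Durfee et al.~\cite{DKPRS} approximate Schur complements in nearly linear time with
the help of a linear solver. We need a version whose rounding errors do not depend
on the weights. In this subsection, $H$ has $n'\le n+1$ vertices and
$N\le(n/\eps)^{O(1)}$ edges, and $t=\lceil\log_2(n+1)\rceil$. We use two published
results.

\begin{proposition}[Baswana and Sen~\cite{BS}]\label{prop:bs}
Give each edge $e$ of a network on at most $n'$ vertices the length $1/w_e$. One can
find a subnetwork, called a \emph{spanner}, in which the ends of every omitted edge
$e$ are joined by a path of length at most $2t/w_e$. Its expected size is
$\Ot(n')$, and the expected time is $\Ot(1)$ per edge. The algorithm only compares
weights.
\end{proposition}

Of any parallel edges, only a heaviest one is passed to this algorithm. By Markov's
inequality and $O(\ell)$ restarts, both bounds hold with high probability. The next
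statement is the matrix Chernoff bound, written for networks.

\begin{proposition}[{Tropp~\cite[Theorem~1.1]{Tropp}}]\label{prop:chernoff}
Let $J$ be a network on $n'$ vertices. Let $J'$ consist of independent random
edges, each possibly absent, whose expected total Laplacian is that of $J$. Suppose
that each edge always has leverage at most $\xi$ with respect to $J$. For
$0<\delta\le1$, we have $J'\approx_\delta J$ with probability at least
$1-2n'\exp(-\delta^2/(12\xi))$.
\end{proposition}

We first bound leverages by spanners of random subnetworks, an idea of Kapralov and
Panigrahy~\cite{KP}.

\begin{lemma}\label{lem:lev}
With high probability, in $\Ot(N+n')$ time and only by comparing weights, one can
find powers of two $\lambda_e\le1$ that bound the leverages of the edges of $H$ from
above and satisfy $\sum_e\lambda_e=\Ot(n')$.
\end{lemma}
\begin{proof}
Assume $N\ge1$. For each level $i=0,\dots,\lceil\log_2N\rceil$, repeat the following
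$\Theta(\ell)$ times. Color the edges independently and uniformly with $2^i$ colors.
Compute a spanner of each color class, and \emph{mark} its edges at level $i$. This
takes $\Ot(N)$ time in total and marks $\Ot(2^in')$ edges at level $i$.

Let $\Lambda$ be the least power of two with $\Lambda\ge4t$. Set
$\lambda_e=\min\{1,\Lambda2^{-i}\}$, where $i$ is the largest level at which $e$ is
unmarked. If there is no such level, set $\lambda_e=1$.

Suppose that $e=uv$ has leverage greater than $4t2^{-i}$. Choose $x$ with
$x_u-x_v=1$ and $\En_H(x)=1/R_H(u,v)$. In one repetition at level $i$, the other
edges with the color of $e$ have expected energy at most $2^{-i}/R_H(u,v)$ at $x$.
With probability at least $1/2$, their energy is therefore at most
$2^{1-i}/R_H(u,v)<w_e/(2t)$. A $u$--$v$ path of length at most $2t/w_e$ has energy
at least $w_e/(2t)$. So they contain no such path, and $e$ is marked. With high
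probability, then, every $\lambda_e$ is an upper bound.

An edge whose largest unmarked level is $i$, where $i$ is not the last level, is
marked at level $i+1$. Such edges contribute $\Ot(n')$ to $\sum_e\lambda_e$ for each
$i$. Edges unmarked at the last level contribute at most $\Lambda$ in total. The
remaining edges are marked at level $0$ and number $\Ot(n')$.
\end{proof}

The elimination itself follows Sachdeva and Zhao~\cite{SZ}; see also
\cite{KS,LPS,DGGP}.

\begin{lemma}\label{lem:elim}
Let $F$ be a proper subset of the vertices of $H$, and let
$(\eps/n)^{O(1)}\le\alpha\le1$. There is a procedure $\alg{Eliminate}(H,F,\alpha)$
that, with high probability, returns a network $H'\approx_\alpha H^F$ with
$\Ot(n'\alpha^{-2})$ edges in $\Ot(N+n'\alpha^{-2})$ time. It never subtracts
floating-point numbers.
\end{lemma}
\begin{proof}
Choose $I=\Theta(\ell)$, $\delta=\alpha/(3I+1)$, and a power of two
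$\rho=\Theta(\ell\delta^{-2})$, with large enough constants. Compute the bounds of
Lemma~\ref{lem:lev}. If $\rho\lambda_e\ge1$, replace $e$ by $\rho\lambda_e$ copies.
Otherwise keep $e$ with probability $\rho\lambda_e$. Give every resulting edge the
weight $w_e/(\rho\lambda_e)$, which involves no rounding.

The new edges have leverage at most $1/\rho$ with respect to $H$. With high
probability, the resulting network $H_0$ has $\Ot(\rho n')$ edges and satisfies
$H_0\approx_\delta H$, by Proposition~\ref{prop:chernoff}. Its edges then have
leverage at most $\ee^\delta/\rho$ with respect to $H_0$. We now perform $I$ rounds.
Round $i$ eliminates a set $D\subseteq F$ from $H_{i-1}$.

\emph{Choice of $D$.}
Put each remaining vertex of $F$ into a set $D_0$ with probability $1/8$. Keep
$v\in D_0$ in $D$ if the computed weight of its edges into $D_0$ is at most the
computed weight of its other edges. Allowing for rounding, a kept vertex sends at
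most $2/3$ of its degree into $D_0$, and a vertex of $D_0$ sending at most $1/3$ is
kept. By Markov's inequality, each remaining vertex of $F$ enters $D$ with
probability at least $1/16$. Thus $I$ rounds exhaust $F$ with high probability.
Isolated vertices of $D$ are simply deleted.

\emph{Sampling.}
For each edge of $H_{i-1}$, run independent random walks from its two ends until
they are outside $D$. Each step chooses an incident edge with probability
proportional to its weight. Together with the starting edge, this gives a walk $W$
between two vertices $u,v\notin D$. If $u\ne v$, put an edge $uv$ of weight
$1/\sum_{f\in W}w_f^{-1}$ into $H_i$, counting edges of $W$ with multiplicity. The
number of edges does not grow. Each step leaves $D$ with probability at least $1/3$,
so with high probability all walks have $O(\ell)$ steps.

For a walk $W$ with ends outside $D$ and interior in $D$, let $\omega(W)$ be the
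product of its edge weights divided by the product of the degrees of its interior
vertices. The Neumann series for the inverse of the $D\times D$ block of the
Laplacian shows that the weight between $u$ and $v$ in $(H_{i-1})^D$ is
$\sum_W\omega(W)$, summed over such walks from $u$ to $v$. The walk $W$ is generated
from a given occurrence of an edge $f$ in it with probability $\omega(W)/w_f$.
Summing over the occurrences and multiplying by the assigned weight gives
$\omega(W)$. Hence the sampled Laplacian is unbiased.

Suppose that all leverages in $H_{i-1}$ are at most $\xi\le3/\rho$. The triangle
inequality gives $R_{H_{i-1}}(u,v)\le\xi\sum_{f\in W}w_f^{-1}$. So every new edge
has leverage at most $\xi$ with respect to $(H_{i-1})^D$, and
Proposition~\ref{prop:chernoff} gives accuracy $\delta$ with high probability.

\emph{Rounding.}
Computing a new weight incurs a relative error $O(\ell\mu)\le\delta$. Therefore
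$H_i\approx_{2\delta}(H_{i-1})^D$, and the leverages in $H_i$ are at most
$\ee^{3\delta}\xi$. By induction, all leverages stay below $\ee^\alpha/\rho\le3/\rho$.
By~\eqref{eq:mono}, the final accuracy is $(2I+1)\delta\le\alpha$.

It remains to implement a step of a walk. We multiply the computed degree by a
uniform number in $[0,1]$, truncated to working precision, and locate the product
among the computed prefix sums by binary search. With $N'$ incident edges, this
gives the exact outcome unless the uniform number lies within $O(N'\mu)$ of one of
$N'$ cumulative probabilities. That event has probability $O((N')^2\mu)$. There are
polynomially many steps, so all agree with exact sampling with high probability.
Each round takes $\Ot(\rho n')$ time.
\end{proof}

\subsection{LookAheadGreedy}\label{sec:lazy}
Every vertex $v\notin S$ has a key $\kappa_v$, the last estimate of its rate.
Vertices are ranked by key, with ties broken by a fixed order. A \emph{visit}
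re-estimates the rate of the top vertex. The vertex is accepted if the estimate is
close to its key. Otherwise it is rejected and its key is lowered.

Let $\Top(p)$ be the set of the $p$ highest-ranked vertices outside $S$, or all of
them if fewer remain. Although the outcomes of future visits are unknown, the
vertices involved can be predicted.

\begin{lemma}\label{lem:top}
For $0\le q<p$, the set $\Top(p-q)$ after $q$ visits is contained in the set
$\Top(p)$ before them.
\end{lemma}
\begin{proof}
By induction, it suffices to treat $q=1$. A vertex outside $\Top(p)$ is not visited
and keeps its key. At least $p-1$ other unvisited vertices still outrank it.
\end{proof}

The next $p$ visits thus need only the compression of $G^S$ onto $\Top(p)$.
Algorithm~\ref{alg:look} applies this observation recursively. By
Lemma~\ref{lem:top}, the network passed to $\alg{Run}(\cdot,p)$ has vertex set
$\Top(p)+\star$, and both compressions are well defined.

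\begin{algorithm}[t]
\caption{\alg{LookAheadGreedy}}\label{alg:look}
\begin{algorithmic}[1]
\State $S\gets\emptyset$; $\kappa_v\gets(\sum_uw_{uv})/\pi_v$ for $v\in V$
\State $P\gets$ the least power of two with $P\ge7n/\eps$;
  $\alpha\gets\eps/(20\log_2P)$
\State $\alg{Run}(G|_V,P)$ \Comment{$G|_V$ is $G$ with an isolated vertex $\star$}
\Procedure{Run}{$H,p$}
  \If{$p=1$} \Comment{one visit}
    \State $v\gets$ the vertex of $\Top(1)$
    \If{$\kappa_v<\tau$} \textbf{halt} the whole algorithm\EndIf
    \State $\hat r\gets(\text{degree of $v$ in $H$})/\pi_v$
    \If{$(1+\eps/2)\hat r\ge\kappa_v$} output $(v,\hat r)$; $S\gets S+v$
    \Else\ $\kappa_v\gets\hat r$
    \EndIf
  \Else
    \State $\alg{Run}(H|_{\Top(p/2)},p/2)$; let $F$ be the set accepted in this call
    \State $H'\gets\alg{Eliminate}(H,F,\alpha)$
    \State $\alg{Run}(H'|_{\Top(p/2)},p/2)$ \Comment{with the current ranking}
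  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis for LookAheadGreedy}\label{sec:analysis}

\begin{theorem}\label{thm:linear}
Let $\mu$ be sufficiently small. With high probability, \alg{LookAheadGreedy}
returns an $\eps$-greedy sequence in
\[
\Ot\bigl(m+\min\{k\eps^{-3},\ \sqrt{nk}\,\eps^{-5/2}\}\bigr)
\]
time. It never subtracts floating-point numbers.
\end{theorem}
\begin{proof}
There are fewer than $P$ calls to \alg{Eliminate}. Each uses fresh randomness after
its input is fixed. With high probability all of them succeed, which we now assume.

\emph{Accuracy of the estimates.}
We claim that a call $\alg{Run}(H,p)$ at recursion depth $i$ starts with
\[
H\approx_{i\alpha}(G^S)|_{\Top(p)}.
\]
This holds at the root, and it passes to the first recursive call
by~\eqref{eq:mono}. For the second, let $S$ and $B=\Top(p)$ refer to the start of
the call, and let $B'$ be $\Top(p/2)$ after the first $p/2$ visits.
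Lemma~\ref{lem:top} gives $F\subseteq B$ and $B'\subseteq B\setminus F$. By
Lemma~\ref{lem:elim}, \eqref{eq:mono}, and~\eqref{eq:commute},
\[
H'|_{B'}\approx_{(i+1)\alpha}\Bigl(\bigl((G^S)|_B\bigr)^F\Bigr)\Big|_{B'}
\approx_0(G^{S\cup F})|_{B'}.
\]
This proves the claim. At a leaf, the degree of $v$ in $H$ is therefore
$\approx_{\eps/20}d(v\mid S)$. Including rounding, every estimate and every initial
key is within a factor $\ee^{\eps/10}$ of the true rate at the time it is computed.

\emph{Correctness.}
Rates never increase, so $r(u\mid S)\le\ee^{\eps/10}\kappa_u$ for all $u\notin S$ at
all times. This gives the stopping condition of Definition~\ref{def:greedy} when the
algorithm halts. We may assume $\mu\le\eps/100$. An accepted vertex $v$ has the
largest key, $\kappa_v\ge\tau$, and
$r(v\mid S)\ge\ee^{-\eps/10-\eps/2-\mu}\kappa_v$. The selection condition follows,
since $2\eps/10+\eps/2+\mu\le\eps$.

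\emph{Number of visits.}
Suppose that $v$ is rejected when $S=S_b$, and that its key was set when $S=S_a$.
Since $\ln(1+\eps/2)\ge0.4\eps$, we have
\[
r(v\mid S_b)\le\ee^{2\eps/10+\mu-0.4\eps}\,r(v\mid S_a)
\le(1-\eps/6)\,r(v\mid S_a).
\]
Also $r(v\mid S_a)>0$, because $\kappa_v\ge\tau$. Thus each rejection ends an
$(\eps/6)$-drop, and the drops of one vertex are disjoint. By
Proposition~\ref{prop:drops}, the number $Q$ of acceptances and rejections satisfies
\[
Q\le k+\min\bigl\{6k/\eps,\ O(\sqrt{nk\log n/\eps})\bigr\}.
\]
The same holds for each initial part of the run. A last remaining vertex has rate
zero and is never accepted, so $k<n$ and $Q<P$. Hence the algorithm halts before the
root call is exhausted.

\emph{Running time.}
Call $G$ and the outputs of \alg{Eliminate} \emph{sources}. The network of every
call to \alg{Run} arises from a source by compressions alone. Each source feeds a
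chain of $O(\ell)$ calls, namely one call and its successive first recursive calls.
The set $\Top(p/2)$ is found by sorting the vertices of the current network, and
compression does not increase the size. The total time is therefore $\Ot(1)$ times
the total size of the sources, plus the terms $\Ot(n'\alpha^{-2})$ of
Lemma~\ref{lem:elim}.

A call to \alg{Eliminate} made by $\alg{Run}(\cdot,p)$ has $n'\le p+1$ and creates a
source of size $\Ot(p\alpha^{-2})$. It is made only after that call to \alg{Run} has
completed $p/2$ visits. Calls at the same depth contain disjoint sets of visits, so
these values of $p$ sum to at most $2Q\log_2P$. The total time is
$\Ot(m+Q\eps^{-2})$, as claimed.
\end{proof}

\section{Conclusion}\label{sec:concl}
The total relative decrease of the diagonal of a Laplacian is at most one per
elimination. This turns guarded updates and lazy evaluation into methods with
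worst-case bounds for Step~1 of the RCMC method. For sparse networks with
$k=\Theta(n)$, where the earlier bounds are at least cubic, an $\eps$-greedy
sequence can be found with high probability in $\Ot(n^2)$ time for any inverse
polynomial $\eps$, and in $\Ot(n)$ time for constant $\eps$.

These results are theoretical. We have not implemented the algorithms, and our
rounding bounds are too pessimistic to certify double precision at $n\approx10^4$.
We have not accelerated Step~2. It also remains open whether subquadratic time is
possible on sparse networks at every inverse polynomial accuracy. Since the product
of the pivots is a determinant, this would give a subquadratic algorithm for
counting spanning trees to such accuracy.

\end{document}
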